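\documentclass[a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newenvironment{ass}[1]{\par\medskip\noindent\textbf{(#1)}\ \itshape}{\par\medskip}

\def\R{\mathbb{R}}
\def\Z{\mathcal{Z}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\N{\mathcal{N}}
\def\dd{\mathrm{d}}
\def\CE{\mathrm{CE}}
\def\sg{\mathrm{sg}}
\def\be{\mathbf{e}}
\def\Rh{\widehat{R}_n}
\def\BS{\mathcal{B}(\Z,\mathbb{S}^{d-1})}

\title{Similarity search generalisation with in-batch negative samples\\ and optimal temperature dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent theorem of Whiteley bounds the cross-entropy of a softmax similarity search over unseen data in terms of the empirical InfoNCE risk. It requires $k$ fresh negative samples for every anchor, and a search over exactly $k$ points. We remove both restrictions and determine the cost of doing so as a function of the temperature $\tau$. When $n$ anchors serve as one another's negative samples, the generalisation error scales at worst as $e^{1/(8\tau)}/\sqrt{n}$, whatever the batch size. The existing bounded-differences estimate has a factor of order $e^{2/\tau}$ for large batches. We identify the correct factor for each batch size and prove a matching minimax lower bound. Searching more than $k$ points costs $O(\log(1+e^{1/\tau}/k))$, which is also optimal; the previous bound for an infinite collection was of order $e^{4/\tau}/k$. Both exponents come from one inequality for Gram matrices. The combined theorem contains Whiteley's as a special case, and needs neither a parametric class of embeddings nor a moment condition on the density of positive samples.
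\end{abstract}

\section{Introduction}

Embeddings trained with the InfoNCE loss \citep{oord} are routinely used to retrieve, from a collection of unseen data, the items most similar to a query. \citet{whiteley} introduced a way to quantify how well this works: the expected cross-entropy $\CE_m(\phi)$ between an idealised search over $m$ unseen points and the softmax search defined by the embedding $\phi$. Suppose there are $n$ independent training tuples with $k$ negative samples each, the temperature is $\tau$, and the embeddings are Lipschitz in a $d_\Theta$-dimensional parameter. With logarithmic factors suppressed, \citet[Thm.~1]{whiteley} states that with high probability, uniformly in $\phi$,
\begin{equation}\label{eq:old}
\CE_k(\phi)\leq \Rh(\phi)+O\left(\frac1\tau\sqrt{\frac{d_\Theta}{n}}\right)+\frac{4\E[W]}{\tau k}+\log\left(1+\frac{e^{2/\tau}}{k}\right).
\end{equation}
Here $\Rh$ is the empirical InfoNCE risk and $\E[W]$ is the second moment of a density ratio, defined in section \ref{sec:search}.

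Two features separate \eqref{eq:old} from practice. First, it uses $n(k+1)$ draws from the data distribution to obtain an error of order $n^{-1/2}$, whereas methods such as SimCLR \citep{chen} re-use the members of a mini-batch as each other's negative samples. Secondly, the collection being searched is usually far larger than $k$. Existing estimates which address either point have constants that are large exponentials in $1/\tau$. We strengthen \eqref{eq:old} so that it covers both, and find the exponents which are actually necessary.

\subsection{InfoNCE with finitely many negative samples}

As $k\to\infty$ the normalised InfoNCE risk converges to a limit \citep{wang} which can be read as a cross-entropy \citep{zimmermann}; in our notation it is $\CE_\infty$. \citet[Prop.~1]{whiteley} showed that the limit exceeds the risk by at most $(e^{2/\tau}-1)^2/(8k)$ and falls below it by at most $\log(1+e^{2/\tau}/k)$. For the closely related decoupled loss, the same paper gives an example with a gap of order $e^{1/\tau}/k$. \citet{li} obtained a bound of order $e^{8/\tau}/k$ for the decoupled loss in a more general sampling model. We show that $e^{1/\tau}$ is the correct threshold for $k$.

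\subsection{Generalisation analysis with dependent tuples}

The analyses of \citet{saunshi} and \citet{lei}, like \eqref{eq:old}, assume independent tuples. \citet{hieu25,hieu26} used $U$-statistics to treat tuples formed from a labelled pool, and \citet{li} considered a pool of negative samples shared by all anchors. For mini-batch training, \citet{lin} proved an $O(n^{-1/2})$ bound which is free of the batch size, with a constant that in our setting is an unspecified polynomial in $e^{1/\tau}$.

The closest work to ours on this question is that of \citet{vanelst}, whose loss is the average of two in-batch risks of the kind studied here. Using McDiarmid's inequality, they obtained deviations of order $C/\sqrt n$, where
\begin{equation}\label{eq:mcd}
C=\frac4\tau+k\log\frac{k+e^{2/\tau}}{k+1}.
\end{equation}
This is of order $e^{2/\tau}$ for large batches. We replace it by a factor of order at most $e^{1/(8\tau)}$, and show that no estimator does better.

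\subsection{Outline and contributions}

\begin{itemize}[leftmargin=*]
\item Section \ref{sec:setup} introduces a sampling model which includes both independent tuples and in-batch negative samples. Proposition \ref{prop:gram} contains the two deterministic inequalities from which the exponents $1/\tau$ and $1/(8\tau)$ arise.
\item Section \ref{sec:search} compares the population risk with $\CE_m$ for every $1\leq m\leq\infty$ (proposition \ref{prop:bias}), and shows that neither of the two bias terms can be improved by more than a constant factor (proposition \ref{prop:biaslower}).
\item Section \ref{sec:gen} proves a data-dependent generalisation bound for general classes of embeddings (proposition \ref{prop:uniform}). For in-batch training it is minimax optimal up to an absolute constant, jointly in the sample size, batch size, temperature, confidence level and cardinality of the class (proposition \ref{prop:minimax}).
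\item Section \ref{sec:discussion} assembles these bounds into our main result, theorem \ref{thm:main}, and compares it with \eqref{eq:old}. Proofs are collected in the appendices.
\end{itemize}

\subsection{Notation}

The input space $\Z$ is a measurable space, and $\BS$ is the set of measurable maps from $\Z$ to the unit sphere of $\R^d$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\be_0,\be_1,\ldots$ for orthonormal vectors. The symbols $\vee$ and $\wedge$ stand for maximum and minimum, and $x_+=x\vee0$. The letter $c$ denotes a positive absolute constant whose value may change between occurrences.

\section{Contrastive learning with in-batch negative samples}\label{sec:setup}

\subsection{Preliminaries}

Let $\pi$ be the data distribution on $\Z$ and let $M$ be the Markov kernel which generates positive samples. Fix $\tau>0$, integers $k\geq1$ and $1\leq r\leq k+1$, and a positive multiple $n$ of $r$.

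\begin{ass}{A$_r$}
The training data consist of $n/r$ independent batches. A batch contains $k+1$ i.i.d.\ draws from $\pi$, the first $r$ of which are anchors. Given the draws, each anchor $Z_i$ independently receives a positive sample $Z_i^+\sim M(Z_i,\cdot)$. The negative samples of an anchor are the other $k$ draws in its batch.
\end{ass}

Let $V$ index all the draws, let $I\subset V$ index the $n$ anchors, and let $V_i\subset V$ index the negative samples of anchor $i$. Put $X_j=(Z_j,Z_j^+)$ for $j\in I$ and $X_j=Z_j$ otherwise. The training sample $X=(X_j)_{j\in V}$ then has independent components. For $\phi\in\BS$, write $s_\phi(z,z')\coloneqq\langle\phi(z),\phi(z')\rangle/\tau$. The empirical and population risks are
\[
\Rh(\phi)\coloneqq\frac1n\sum_{i\in I}\log\Bigg(1+\sum_{j\in V_i}e^{s_\phi(Z_i,Z_j)-s_\phi(Z_i,Z_i^+)}\Bigg)-\log k,
\qquad R_k(\phi)\coloneqq\E[\Rh(\phi)].
\]

\subsection{Discussion of the setup}

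\begin{itemize}[leftmargin=*]
\item The case $r=1$ is assumption (A) of \citet{whiteley}. The case $r=k+1$ is in-batch training, where the data are just $n$ anchor--positive pairs. A single batch, $k=n-1$, is allowed.
\item The law of an individual tuple does not depend on $r$, so neither does $R_k$.
\item As in \citep{whiteley}, anchors and negative samples have the same distribution and are embedded by the same function. No symmetry or invariance is required of $M$.
\end{itemize}

\subsection{Two inequalities for Gram matrices}

Factors of $e^{2/\tau}$ arise from supposing that one similarity is $1$ while all those competing with it are $-1$. This can happen for a single anchor. It cannot happen for many anchors in a batch at once, because their similarities form a positive semidefinite matrix. The following proposition makes this quantitative.

\begin{prop}\label{prop:gram}
Let $k\geq1$ and let $v_0,\ldots,v_k\in\R^d$ satisfy $\|v_i\|^2\leq t$. Put $S_i=\sum_{l\neq i}e^{\langle v_i,v_l\rangle}$. Then
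\begin{align}
\frac1{k+1}\sum_{i=0}^k\log\left(1+\frac{e^t}{S_i}\right)&\leq\log\left(1+\frac{e^t}{k}\right)+\frac{2t}{k+1},\label{eq:rows}\\
\max_{0\leq j\leq k}\ \sum_{i\neq j}\frac{e^{\langle v_i,v_j\rangle}}{S_i}&\leq e^{t/4}+2t.\label{eq:columns}
\end{align}
\end{prop}

The sum in \eqref{eq:columns} is the total softmax weight which point $j$ receives from the rest of the batch. A point for which this is large is a \emph{hub}, in the terminology of nearest-neighbour search \citep{radovanovic}.

The leading terms of both inequalities are exact. For $v_i=\sqrt t\,\be_i$, the left side of \eqref{eq:rows} equals $\log(1+e^t/k)$. For $v_0=\sqrt t\,\be_0$ and $v_i=\sqrt t(\be_0+\sqrt3\,\be_i)/2$, $i\geq1$, the sum in \eqref{eq:columns} with $j=0$ equals $ke^{t/4}/(e^{t/4}+k-1)$, which tends to $e^{t/4}$ as $k\to\infty$.

\section{Similarity search over collections of any size}\label{sec:search}

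\subsection{Relating population risk to expected cross-entropy}

We use the domination assumption and search criterion of \citet[Sec.~3]{whiteley}.

\begin{ass}{B}
$M(z,\dd z')=w(z,z')\pi(\dd z')$ for a measurable function $w:\Z\times\Z\to[0,\infty)$.
\end{ass}

Let the query $Z$ and the unseen data $\xi_1,\xi_2,\ldots$ be i.i.d.\ from $\pi$, and given these let $Z^+\sim M(Z,\cdot)$. A softmax search over $\xi_1,\ldots,\xi_m$ returns $\xi_j$ with probability proportional to $e^{s_\phi(Z,\xi_j)}$. The idealised search returns it with probability $\bar w_j=w(Z,\xi_j)/\sum_{l\leq m}w(Z,\xi_l)$, which we take to be $1/m$ if the denominator vanishes. Their expected cross-entropy, relative to the uniform distribution on the $m$ points, is
\[
\CE_m(\phi)\coloneqq U_m-\E\Bigg[\sum_{j=1}^m\bar w_js_\phi(Z,\xi_j)\Bigg],\qquad
U_m\coloneqq\E\log\Bigg(\frac1m\sum_{j=1}^me^{s_\phi(Z,\xi_j)}\Bigg).
\]
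The counterpart for an infinite collection is
\[
\CE_\infty(\phi)\coloneqq U_\infty-\E[s_\phi(Z,Z^+)],\qquad U_\infty\coloneqq\E\log\int e^{s_\phi(Z,z')}\pi(\dd z').
\]
Set $W\coloneqq w(Z,Z^+)$, so that $W>0$ almost surely and $\E[W]=\E[w(Z,\xi_1)^2]$. Define
\[
a_m\coloneqq\frac2\tau\,\E\left[\frac{(W-1)_+}{W+m-1}\right],\qquad a_\infty\coloneqq0,\qquad
b_k\coloneqq\log\left(1+\frac{e^{1/\tau}}k\right)+\frac{2}{\tau(k+1)}.
\]

\begin{prop}\label{prop:bias}
Assume \textup{(B)}. For all $\phi\in\BS$, $k\geq1$, $\tau>0$ and $1\leq m\leq\infty$,
\[
\CE_m(\phi)-R_k(\phi)\leq a_m+b_k\mathbf 1\{m>k\}.
\]
If $m\geq k$, then also $|\CE_m(\phi)-R_k(\phi)|\leq a_m+b_k$. For $m=\infty$, assumption \textup{(B)} is not needed.
\end{prop}

We always have $a_m\leq2\E[W]/(\tau m)$. By dominated convergence, $a_m\to0$ even when $\E[W]=\infty$, in which case \eqref{eq:old} is vacuous. The absence of $b_k$ from the upper bound for $m\leq k$ only requires keeping track of signs; the substance of the proposition is the size of $b_k$. For example, at $\tau=0.1$ and $k=2^{16}$ we obtain $|\CE_\infty-R_k|<0.3$. The lower and upper bounds on $\CE_\infty-R_k$ in \citep[Prop.~1]{whiteley} are then approximately $-8.9$ and $4.5\times10^{11}$.

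\subsection{Both bias terms are necessary}

\begin{prop}\label{prop:biaslower}
There is an absolute constant $c_0>0$ such that the following hold for every $\tau\leq c_0$. In each case $\Z$ is finite and \textup{(B)} is satisfied.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For every $k\geq1$ there exist $\Z,\pi,M,d,\phi$ such that, for all $2k+2\leq m\leq\infty$, we have $a_m=0$ and $\CE_m(\phi)-R_k(\phi)\geq c_0b_k$.
\item For all integers $N\geq2$ and $k\geq N/c_0$ there exist $\Z,\pi,M,d,\phi$ such that $\E[W]=(N+3)/4$ and $\CE_k(\phi)-R_k(\phi)\geq c_0\E[W]/(\tau k)\geq c_0a_k/2$.
\end{enumerate}
\end{prop}

\section{Generalisation analysis}\label{sec:gen}

\subsection{Concentration and generalisation bounds}

The effect of re-using samples is described by
\[
\gamma\coloneqq\int_0^{1/\tau}\sqrt{r\wedge e^{t/4}}\,\dd t,\qquad
\kappa\coloneqq r\wedge e^{1/(4\tau)},\qquad
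\eta\coloneqq\frac{\tau\gamma}{\sqrt\kappa}\in(0,1].
\]
Integration gives
\begin{equation}\label{eq:gamma}
\gamma=8(\sqrt\kappa-1)+\sqrt\kappa\left(\frac1\tau-4\log\kappa\right),\qquad
\frac1\tau\leq\gamma\leq\frac{\sqrt r}{\tau}\wedge8e^{1/(8\tau)}.
\end{equation}
For independent tuples, $\gamma=1/\tau$ and $\eta=1$. At $\tau=0.1$ this gives $\gamma=10$, while $\gamma<20$ for in-batch training with any batch size.

Following \citet[Prop.~4]{whiteley}, we measure distances using a power-mean over the negative samples. Let $p\coloneqq2\vee\{(\log k)\wedge(2/\tau)\}$, and for a vector-valued function $g$ on $\Z$ define the empirical seminorm
\begin{equation}\label{eq:norm}
\|g\|_X^2\coloneqq\frac1n\sum_{i\in I}\Bigg[\|g(Z_i)\|^2+\|g(Z_i^+)\|^2+\Bigg(\frac1k\sum_{j\in V_i}\|g(Z_j)\|^p\Bigg)^{2/p}\Bigg].
\end{equation}
For a bounded random variable $Y$, let $\|Y\|_\sg$ be the least $\sigma\geq0$ such that $\log\E e^{\lambda(Y-\E Y)}\leq\lambda^2\sigma^2/2$ for all $\lambda\in\R$. This is a seminorm by H\"older's inequality, and
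\begin{equation}\label{eq:tail}
\PP\big(|Y-\E Y|>\|Y\|_\sg\sqrt{2x}\big)\leq2e^{-x},\qquad x>0.
\end{equation}

\begin{prop}\label{prop:conc}
Suppose the components of $X$ are independent, with arbitrary distributions. Let $\phi,\phi'\in\BS$ and suppose $\|\phi-\phi'\|_X\leq\epsilon$ almost surely. Then
\[
\|\Rh(\phi)\|_\sg\leq\frac{80\gamma}{\sqrt n},\qquad
\|\Rh(\phi)-\Rh(\phi')\|_\sg\leq\frac{46\gamma}{\sqrt n}\cdot\frac\epsilon\eta.
\]
\end{prop}

The exponent $1/8$ has the following explanation. The influence of a point on the total loss is governed by the softmax weight it receives, which is $O(\kappa)$ by \eqref{eq:columns}. These weights add up to at most $n$, so the sum of their squares is $O(n\kappa)$. The entropy method converts this into deviations of order $\sqrt{\kappa/n}$ per unit change in $1/\tau$, and accumulating these changes gives the integral defining $\gamma$.

The PAC-Bayes bound which \citet{vanelst} derive from \eqref{eq:mcd} uses $C$ only through a tail bound for a fixed embedding. Proposition \ref{prop:conc} therefore allows $C$ to be replaced there by $160\gamma$.

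Now let $\Phi\subset\BS$. To avoid questions of measurability, we assume throughout that every member of $\Phi$ is a pointwise limit of members of a fixed countable subset of $\Phi$. Let $\N_X(\epsilon)$ be the least number of closed $\|\cdot\|_X$-balls of radius $\epsilon$, centred in $\Phi$, which cover $\Phi$. Define
\[
J(X)\coloneqq\int_0^1\sqrt{n\wedge\log\N_X(\eta\epsilon)}\,\dd\epsilon.
\]

\begin{prop}\label{prop:uniform}
Assume \textup{(A$_r$)}. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{\phi\in\Phi}|\Rh(\phi)-R_k(\phi)|\leq\frac{c\gamma}{\sqrt n}\left(J(X)+\sqrt{\log\frac2\delta}\right).
\]
\end{prop}

Since $\Rh$ is not an average of independent terms, the standard Rademacher bound is unavailable. \citet{maurer} extended that bound to nonlinear statistics, in terms of worst-case first and second differences. Our proof instead uses the classical ghost-sample construction and applies proposition \ref{prop:conc} conditionally, which retains the gain from summing squared influences.

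\subsection{Application to Lipschitz embedding functions}

For comparison with \eqref{eq:old}, consider the class used there.

\begin{ass}{C}
$\Z$ is a Euclidean space and $\Phi=\{\phi_\theta:\theta\in\Theta\}$, where $\Theta$ is a closed ball of radius $R_\Theta$ in $\R^{d_\Theta}$ and $\|\phi_\theta(z)-\phi_{\theta'}(z)\|\leq C_\Phi\|z\|\|\theta-\theta'\|$ for all $\theta,\theta',z$.
\end{ass}

\begin{lem}\label{lem:lipschitz}
Assume \textup{(C)} and put $A\coloneqq R_\Theta C_\Phi\|\mathrm{id}\|_X/\eta$, where $\mathrm{id}(z)=z$. Then
\[
J(X)\leq\sqrt{d_\Theta}\min\left\{A\sqrt{1+\log3},\ \sqrt{1+\log(1+2A)}\right\}.
\]
\end{lem}

This is the function of $A$ which appears in \citep[Thm.~1]{whiteley}. Its argument there is $eR_\Theta C_\Phi B_\tau$, where $B_\tau$ is the sum of three terms: the root-mean-square norm of the anchors, that of the positive samples, and the power-mean of order $2/(1\wedge\tau)$ of the norms of the negative samples. Since $2\leq p\leq2/(1\wedge\tau)$, Jensen's inequality gives $\|\mathrm{id}\|_X\leq B_\tau$. So for $r=1$ our $A$ is no larger.

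\subsection{A minimax lower bound}

For a finite class, $J(X)\leq\sqrt{\log|\Phi|}$. The resulting bound for in-batch training cannot be improved, even by replacing $\Rh$ with a different estimator.

\begin{prop}\label{prop:minimax}
Let $\tau\leq1$ and $0<\delta\leq1/8$, let $k,q\geq1$ be integers, and evaluate $\kappa$ and $\gamma$ at $r=k+1$. Suppose $n\geq\kappa\{q+\log(1/\delta)\}$. There exist a finite set $\Z$, a dimension $d$ and a class $\Phi\subset\BS$ of cardinality $2^q$ with the following property. For any estimator $\widehat T:\Phi\to\R$ computed from $n$ i.i.d.\ anchor--positive pairs, there is a pair $(\pi,M)$ satisfying \textup{(B)} under which
\[
\PP\left(\max_{\phi\in\Phi}|\widehat T(\phi)-R_k(\phi)|\geq c\gamma\sqrt{\frac{q+\log(1/\delta)}n}\right)\geq\delta.
\]
The same holds with $\CE_{k+1}$ in place of $R_k$.
\end{prop}

\section{Discussion}\label{sec:discussion}

\paragraph{The combined bound.} Adding the inequalities of propositions \ref{prop:bias} and \ref{prop:uniform} proves our main result.

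\begin{thm}\label{thm:main}
Assume \textup{(A$_r$)} and \textup{(B)}, and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\phi\in\Phi$ and all $1\leq m\leq\infty$,
\begin{align*}
\CE_m(\phi)\leq\Rh(\phi)
&+\underbrace{\frac{c\gamma}{\sqrt n}\,J(X)}_{\textup{complexity penalty}}
+\underbrace{c\gamma\sqrt{\frac{\log(2/\delta)}n}}_{\textup{sample variability}}\\
&+\underbrace{\frac2\tau\,\E\left[\frac{(W-1)_+}{W+m-1}\right]}_{\textup{finite }m\textup{ bias}}
+\underbrace{\mathbf 1\{m>k\}\left[\log\left(1+\frac{e^{1/\tau}}k\right)+\frac2{\tau(k+1)}\right]}_{\textup{finite }k\textup{ bias}}.
\end{align*}
Here $c$ is an absolute constant and $\gamma\leq(\sqrt r/\tau)\wedge8e^{1/(8\tau)}$ is given by \eqref{eq:gamma}. Under \textup{(C)}, $J(X)$ is bounded as in lemma \ref{lem:lipschitz}.
\end{thm}

Taking $r=1$ and $m=k$ under (C) recovers \citep[Thm.~1]{whiteley}, with its first bias term at least halved and its second removed.

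\paragraph{Total sample size.} Suppose $n_0$ draws from $\pi$ are available. Fix $\tau$, $\delta$ and a class satisfying (C), and suppose that the data are bounded and $\E[W]<\infty$. In \eqref{eq:old} one must take $n=n_0/(k+1)$. The remainder then has order $\sqrt{k/n_0}+1/k$, which is at best $n_0^{-1/3}$. Theorem \ref{thm:main} with a single batch, $r=k+1=n=n_0$, has remainder $O(n_0^{-1/2})$ simultaneously for all $m\geq\sqrt{n_0}$.

\paragraph{Neural networks.} The theorem does not require a parameter count. Suppose $\log\N_X(\epsilon)\leq\Gamma^2/\epsilon^2$ for some $\Gamma\geq1$, which is the usual form of norm-based covering estimates for networks. Then $J(X)\leq\Gamma\log(en)/\eta$, and the complexity penalty is at most $c\tau^{-1}\Gamma\sqrt{\kappa/n}\,\log(en)$. For in-batch training it is enough to have covers in the maximum norm on the $2n$ training points, and these do not involve $k$.

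\paragraph{Limitations.} Our lower bounds are worst-case statements and use embeddings of high dimension. We make no claim of optimality for $1<r<k+1$, and the numerical constants have not been optimised. Assumption (A$_r$) does not cover negative samples taken from a separate shared pool \citep{li} or from the other anchors' positive samples \citep{lin}. Finally, the shared embedding function is essential to proposition \ref{prop:gram}. With separate functions for queries and candidates, the sum in \eqref{eq:columns} can approach $e^{2t}$: map every query and one candidate to $\sqrt t\,\be_0$, and the other candidates to $-\sqrt t\,\be_0$.

\appendix

\section{Proofs and supporting results for section \ref{sec:setup}}

With uniform weights, the next lemma is a familiar way of bounding contrastive losses from below by Jensen's inequality; see, e.g., \citet{graf}. We shall choose weights which depend on the configuration.

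\begin{lem}\label{lem:gibbs}
Let $(v_i)$ be a finite family of vectors with $\|v_i\|^2\leq t$, and let $D_i\geq e^{-t}+\sum_{l\neq i}e^{\langle v_i,v_l\rangle}$. For any strictly positive probability vector $\nu$,
\[
\sum_i\nu_i\log(\nu_iD_i)\geq\Big\|\sum_i\nu_iv_i\Big\|^2-2t\sum_i\nu_i^2.
\]
\end{lem}

\begin{proof}
Put $y_{il}=\langle v_i,v_l\rangle-2t\mathbf 1\{i=l\}$. Since $y_{ii}\leq-t$, Jensen's inequality gives
\[
\log D_i\geq\log\sum_l\nu_l\frac{e^{y_{il}}}{\nu_l}\geq\sum_l\nu_l(y_{il}-\log\nu_l).
\]
Multiply by $\nu_i$ and sum over $i$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:gram}]
For \eqref{eq:rows}, put $D_i=(1+1/k)S_i$. Since $S_i\geq ke^{-t}$, lemma \ref{lem:gibbs} applies to $v_0,\ldots,v_k$. Let
\[
y=(1+1/k)e^t,\qquad q_i=\frac y{y+D_i},\qquad Q=\sum_iq_i,\qquad\nu_i=\frac{q_i}Q.
\]
Using $1-q_i=q_iD_i/y$, we have
\[
\log\left(1+\frac{e^t}{S_i}\right)=\log\frac1{1-q_i}
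=(1-q_i)\log\frac1{1-q_i}+q_i\log\frac yQ-Q\nu_i\log(\nu_iD_i).
\]
By the lemma, $-Q\sum_i\nu_i\log(\nu_iD_i)\leq2t\sum_i\nu_iq_i\leq2t$. Put $\bar q=Q/(k+1)$. By concavity of $x\mapsto-x\log x$ and then of $\log$, the average over $i$ of the other two terms is at most
\[
(1-\bar q)\log\frac1{1-\bar q}+\bar q\log\frac{e^t/k}{\bar q}\leq\log\left(1+\frac{e^t}k\right).
\]
This proves \eqref{eq:rows}.

For \eqref{eq:columns} we may take $j=0$. Let $H$ be the sum in question, and for $1\leq i\leq k$ put $\nu_i=e^{\langle v_i,v_0\rangle}/(HS_i)$. Then $\nu$ is a probability vector and $\nu_i\leq1/H$. Since $e^{\langle v_i,v_0\rangle}\geq e^{-t}$, lemma \ref{lem:gibbs} applies to $v_1,\ldots,v_k$ with $D_i=S_i$. Writing $\bar v=\sum_{i\geq1}\nu_iv_i$, it yields
\[
\log H\leq\langle\bar v,v_0\rangle-\|\bar v\|^2+\frac{2t}H\leq\frac t4+\frac{2t}H.
\]
As $\log x\geq1-1/x$, we conclude that $H-e^{t/4}\leq H\log(H/e^{t/4})\leq2t$.
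\end{proof}

\section{Proofs for section \ref{sec:search}}

From here on, $\beta\coloneqq1/\tau$.

\begin{proof}[Proof of proposition \ref{prop:bias}]
We suppress $\phi$. As in \citep{whiteley}, we pass through the decoupled risk $\widetilde R_m\coloneqq U_m-\E[s(Z,Z^+)]$:
\begin{equation}\label{eq:decomp}
\CE_m-R_k=(\CE_m-\widetilde R_m)+(U_m-U_k)-(R_k-\widetilde R_k).
\end{equation}

\emph{First term.} This is zero for $m=\infty$. For finite $m$ we use a Jensen argument familiar from the analysis of importance resampling; compare \citet{andrieu}. Given $Z=z$, let $\nu$ be the law of the point returned by the idealised search. By exchangeability, Jensen's inequality and $\E[w(z,\xi_l)]=1$, for any measurable set $G$,
\[
\nu(G)\geq\int_G\E\left[\frac m{w(z,x)+\sum_{l=2}^mw(z,\xi_l)}\right]M(z,\dd x)\geq\int_G\frac m{w(z,x)+m-1}\,M(z,\dd x).
\]
Hence the total variation distance satisfies
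\[
\sup_G\{M(z,G)-\nu(G)\}\leq\int\frac{(w(z,x)-1)_+}{w(z,x)+m-1}\,M(z,\dd x).
\]
Since $s(z,\cdot)$ takes values in an interval of length $2\beta$, integrating over $z$ gives $|\CE_m-\widetilde R_m|\leq a_m$.

\emph{Third term.} Put $Y_j=e^{s(Z,\xi_j)}$ and $S=Y_1+\cdots+Y_k$. Then
\begin{equation}\label{eq:third}
0\leq R_k-\widetilde R_k=\E\log\left(1+\frac{e^{s(Z,Z^+)}}S\right)\leq\E\log\left(1+\frac{e^\beta}S\right)\leq b_k.
\end{equation}
For the last inequality, apply \eqref{eq:rows} with $t=\beta$ to the images of $Z,\xi_1,\ldots,\xi_k$ under $\sqrt\beta\phi$, and take expectations. These points are exchangeable, so all $k+1$ summands have the same mean.

\emph{Second term.} An average of $m+1$ numbers is the mean of its leave-one-out averages. Jensen's inequality therefore gives $U_m\leq U_{m+1}\leq U_\infty$, as in \citep{burda}. Let $\mu(Z)=\E[Y_1\mid Z]$. The $Y_j$ are conditionally i.i.d.\ given $Z$, and $Y_{k+1}\leq e^\beta$, so
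\[
\E\left[\frac{k\mu(Z)}{e^\beta+S}\right]=\E\left[\frac{kY_{k+1}}{e^\beta+S}\right]\leq\E\left[\frac{kY_{k+1}}{Y_{k+1}+S}\right]=\frac k{k+1}.
\]
By Jensen's inequality, $U_\infty\leq\E\log\{(e^\beta+S)/k\}$. Thus $U_\infty-U_k\leq\E\log(1+e^\beta/S)\leq b_k$. It follows that $U_m-U_k\leq0$ for $m\leq k$, and $0\leq U_m-U_k\leq b_k$ for $m\geq k$. Substituting into \eqref{eq:decomp} proves both claims.
\end{proof}

For the lower bounds, observe that if $M(z,\cdot)=\pi$ for all $z$, so that $w\equiv1$, then
\begin{equation}\label{eq:null}
a_m=0,\qquad\CE_m=U_m-\E[s(Z,\xi_1)],\qquad R_k=\CE_{k+1}+\log(1+1/k).
\end{equation}

\begin{proof}[Proof of proposition \ref{prop:biaslower}]
Both examples use orthogonal clusters, as does the example in \citep{whiteley}: $\pi$ is uniform on $\Z=\{1,\ldots,N\}$ and $\phi(z)=\be_z$. We may assume $\beta\geq1$.

We need one binomial estimate. Let $B\sim\mathrm{Bin}(j,1/N)$ with $2\leq N\leq j$, and put $\mu=j/N$. Its variance $v$ lies in $[\mu/2,\mu]$, and its fourth central moment is at most $3v^2+v\leq5v^2$. H\"older's inequality gives
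\begin{equation}\label{eq:binomial}
(\E|B-\mu|)^2\geq\frac{v^3}{5v^2}\geq\frac\mu{10}.
\end{equation}

(i) Take $M(z,\cdot)=\pi$, $j=k+1$ and $N=j\wedge\lfloor e^\beta\rfloor$, and put $x=(e^\beta-1)/j$. Given $Z$, the average $j^{-1}\sum_{l\leq j}e^{s(Z,\xi_l)}$ has the law of $Y=1+xB$. With $Y'=1+xB'$ an independent copy,
\[
U_{2j}-U_j=\E\log\frac{Y+Y'}{2\sqrt{YY'}}=-\frac12\E\log\left\{1-\left(\frac{Y-Y'}{Y+Y'}\right)^2\right\}.
\]
If $x\leq1$, then $e^\beta-1\leq N\leq e^\beta$, so $1/2\leq x\mu\leq1$ and $\E[Y^2]\leq5$. By $-\log(1-y)\geq y$, Cauchy--Schwarz and \eqref{eq:binomial},
\[
U_{2j}-U_j\geq\frac{(\E|Y-Y'|)^2}{2\E[(Y+Y')^2]}\geq\frac{x^2\mu/10}{40}\geq\frac x{800}.
\]
If $x>1$, then $N=j$ and $1/4\leq\PP(B=0)\leq1/2$. With probability at least $1/4$, exactly one of $B,B'$ is zero. On that event the non-negative integrand $\log\{(Y+Y')/(2\sqrt{YY'})\}$ is at least $\log\cosh\{\frac12\log(1+x)\}\geq c\log(1+x)$. In both cases, therefore, $U_{2j}-U_j\geq c_1\log(1+x)$ for an absolute constant $c_1>0$.

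Concavity of $\log$ gives $\log(1+x)\geq\beta/j$. Hence $\log(1+1/k)\leq2/j\leq2\tau\log(1+x)$. Since $1+e^\beta/k=(1+1/k)(1+x)$, we also have $b_k\leq5\log(1+x)$. By \eqref{eq:null} and monotonicity of $U_m$, for $m\geq2j$ and $\tau\leq c_1/4$,
\[
\CE_m-R_k=U_m-U_j-\log(1+1/k)\geq(c_1-2\tau)\log(1+x)\geq c_1b_k/10.
\]

(ii) Take $w(z,z')=(1+N\mathbf 1\{z=z'\})/2$, which gives $\E[W]=(N+3)/4$. Let $B\sim\mathrm{Bin}(k,1/N)$ count the points among $\xi_1,\ldots,\xi_k$ which equal $Z$, and put $\mu=k/N$ and $Y=B/\mu$. The idealised search gives those points total probability $(1+1/N)Y/(1+Y)$, whereas $\PP(Z^+=Z)=(1+1/N)/2$. Using $\E Y=1$, Cauchy--Schwarz and \eqref{eq:binomial},
\[
\CE_k-\widetilde R_k=\beta\left(1+\frac1N\right)\E\left[\frac12-\frac Y{1+Y}\right]
=\beta\left(1+\frac1N\right)\E\left[\frac{(Y-1)^2}{4(1+Y)}\right]\geq\frac\beta{80\mu}.
\]
In \eqref{eq:third} we have $S\geq1\vee Be^\beta$, so
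\[
R_k-\widetilde R_k\leq\E\left[\frac2{B+1}\right]+2\beta\,\PP(B=0)\leq\frac2\mu+2\beta e^{-\mu}.
\]
Once $\beta$ and $\mu$ exceed an absolute constant, we obtain $\CE_k-R_k\geq\beta/(160\mu)\geq\E[W]/(160\tau k)$.
\end{proof}

\section{Proofs and supporting results for section \ref{sec:gen}}

\subsection{Supporting results and proof of proposition \ref{prop:conc}}

The first lemma is a standard consequence of the entropy method.

\begin{lem}\label{lem:entropy}
Let $Y$ be a bounded function of finitely many independent variables $(X_j)$, and let $Y_j$ be a function of the variables other than $X_j$. Suppose that $\max_j|Y-Y_j|\leq b$ and $\sum_j(Y-Y_j)^2\leq v$ almost surely. Then $\log\E e^{\lambda(Y-\E Y)}\leq v\lambda^2$ whenever $|\lambda|\leq1/b$.
\end{lem}

\begin{proof}
With $\varphi(x)=e^x-x-1$, the modified logarithmic Sobolev inequality \citep[Thm.~6.6]{blm} states that, for all $\lambda\in\R$,
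\[
\lambda\E[Ye^{\lambda Y}]-\E[e^{\lambda Y}]\log\E[e^{\lambda Y}]\leq\sum_j\E\big[e^{\lambda Y}\varphi(-\lambda(Y-Y_j))\big].
\]
Let $\psi(\lambda)=\log\E e^{\lambda(Y-\E Y)}$. Since $\varphi(x)\leq x^2$ for $|x|\leq1$, we get $\lambda\psi'-\psi\leq v\lambda^2$ on $(0,1/b]$, that is, $(\psi/\lambda)'\leq v$. Integrate from $0$, where $\psi/\lambda$ has limit zero. For negative $\lambda$, apply this to $-Y$.
\end{proof}

For bounded measurable $u:\Z\to\R^d$, define $F(u)=\sum_{i\in I}\ell_i(u)$, where
\[
\ell_i(u)=\log\Bigg(1+\sum_{j\in V_i}e^{\langle u(Z_i),u(Z_j)-u(Z_i^+)\rangle}\Bigg).
\]
Thus $\Rh(\phi)=F(\sqrt\beta\phi)/n-\log k$. Write $\kappa_t=r\wedge e^{t/4}$.

\begin{lem}\label{lem:increment}
Suppose the components of $X$ are independent. Let $0<t\leq\beta$, let $u,u'$ take values in the closed ball of radius $\sqrt t$ about the origin, and suppose $\|u-u'\|_X\leq\epsilon$ almost surely. Then
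\[
|F(u)-F(u')|\leq6\sqrt t\,n\epsilon\quad\text{almost surely},\qquad\|F(u)-F(u')\|_\sg\leq46\epsilon\sqrt{t\kappa_tn}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: differentiation.} Give the positive sample of anchor $i$ the index $i^+$, and put $\overline V_i=V_i\cup\{i^+\}$. Let $g=u-u'$ and $g_l=\|g(Z_l)\|$. Let $\epsilon_i^2$ be the $i$th summand in \eqref{eq:norm}, so that $\sum_i\epsilon_i^2\leq n\epsilon^2$.

We work along the segment $u^\theta=u'+\theta g$, $0\leq\theta\leq1$, which stays in the ball of radius $\sqrt t$. A dot denotes differentiation in $\theta$. The quantities $y_{il}=\langle u^\theta(Z_i),u^\theta(Z_l)\rangle$ satisfy $|\dot y_{il}|\leq\sqrt t(g_i+g_l)$.

Let $(P_{il})_l$ be the probability vector on $\overline V_i$ proportional to $e^{y_{il}}$. For $j\in V_i$, let $(P^{-j}_{il})_l$ be its renormalised restriction to $\overline V_i\setminus\{j\}$, extended by zero. Every entry of any of these vectors $Q$ is at most $1\wedge(e^{2t}/k)\leq e^p/k$. H\"older's inequality therefore gives
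\begin{equation}\label{eq:power}
\sum_{l\in\overline V_i}Q_lg_l^2\leq g_{i^+}^2+\Big(\sum_{l\in V_i}Q_lg_l^p\Big)^{2/p}\leq e^2\epsilon_i^2\leq9\epsilon_i^2.
\end{equation}
Since $\dot\ell_i=\sum_lP_{il}\dot y_{il}-\dot y_{ii^+}$,
\begin{equation}\label{eq:elldot}
|\dot\ell_i|\leq\sqrt t\Big(2g_i+g_{i^+}+\sum_{l\in\overline V_i}P_{il}g_l\Big)\leq6\sqrt t\,\epsilon_i.
\end{equation}
Summing over $i$ and integrating over $\theta$ proves the first claim.

\emph{Step 2: small increments.} Suppose that $\|g(z)\|\leq T$ for all $z$. For $j\in V$, obtain $F^{-j}$ from $F$ by removing $j$ from every $V_i$ and, if $j\in I$, discarding $\ell_j$. Then $F^{-j}$ does not depend on $X_j$. Put $\Delta_j=F(u^\theta)-F^{-j}(u^\theta)$. Since $P_{il}=(1-P_{ij})P_{il}^{-j}$ for $l\neq j$,
\[
\dot\Delta_j=\mathbf 1\{j\in I\}\dot\ell_j+\sum_{i:\,j\in V_i}P_{ij}h_{ij},\qquad h_{ij}\coloneqq\dot y_{ij}-\sum_lP^{-j}_{il}\dot y_{il}.
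\]
Both $|\dot\ell_j|$ and $|h_{ij}|$ are at most $4\sqrt t\,T$. Also $|h_{ij}|\leq\sqrt t(g_j+5\epsilon_i)$ by \eqref{eq:power}. Minkowski's inequality and \eqref{eq:power} then give
\[
\sum_{j\in V_i}P_{ij}h_{ij}^2\leq64t\epsilon_i^2.
\]
Removing the positive sample from the denominator of $P_{ij}$ can only increase $P_{ij}$. So \eqref{eq:columns}, applied to the batch containing $j$, shows that
\[
\sum_{i:\,j\in V_i}P_{ij}\leq r\wedge(e^{t/4}+2t)\leq4\kappa_t,
\]
where we used $2t\leq3e^{t/4}$. It follows that $|\dot\Delta_j|\leq20\sqrt t\,T\kappa_t$ and, by Cauchy--Schwarz,
\[
\sum_{j\in V}\dot\Delta_j^2\leq2\sum_{i\in I}\dot\ell_i^2+8\kappa_t\sum_{i\in I}\sum_{j\in V_i}P_{ij}h_{ij}^2\leq584\,t\kappa_tn\epsilon^2.
\]
By Jensen's inequality, both bounds remain true with $\int_0^1\dot\Delta_j\,\dd\theta$ in place of $\dot\Delta_j$. This integral equals $Y-Y_j$, where $Y=F(u)-F(u')$ and $Y_j=F^{-j}(u)-F^{-j}(u')$. Lemma \ref{lem:entropy} gives
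\begin{equation}\label{eq:light}
\log\E e^{\lambda(Y-\E Y)}\leq584\lambda^2t\kappa_tn\epsilon^2\qquad\text{for }|\lambda|\leq\frac1{20\sqrt t\,T\kappa_t}.
\end{equation}

\emph{Step 3: general increments.} Fix $\lambda\neq0$ and set $T=1/(20|\lambda|\sqrt t\,\kappa_t)$. Define $u''(z)=u(z)$ if $\|g(z)\|\leq T$, and $u''(z)=u'(z)$ otherwise. Both pairs $(u'',u')$ and $(u,u'')$ satisfy the hypotheses of the lemma.

The bound \eqref{eq:light} applies to $F(u'')-F(u')$. For the pair $(u,u'')$, each increment $g_l$ is either zero or larger than $T$, so $g_l\leq g_l^2/T$. The first inequality in \eqref{eq:elldot}, with \eqref{eq:power}, then gives $|F(u)-F(u'')|\leq11\sqrt t\,n\epsilon^2/T$. This part adds at most
\[
22|\lambda|\sqrt t\,n\epsilon^2/T=440\lambda^2t\kappa_tn\epsilon^2
\]
to the centred log moment generating function. The total is $1024\lambda^2t\kappa_tn\epsilon^2$. As $\lambda$ was arbitrary and $2048\leq46^2$, the second claim follows.
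\end{proof}

\begin{proof}[Proof of proposition \ref{prop:conc}]
The second bound is lemma \ref{lem:increment} with $t=\beta$, $u=\sqrt\beta\phi$ and $u'=\sqrt\beta\phi'$, because $\beta\sqrt\kappa=\gamma/\eta$.

For the first, let $0\leq t'<t\leq\beta$. We have $\|\phi\|_X=\sqrt3$ and $\sqrt t(\sqrt t-\sqrt{t'})\leq t-t'$, so the lemma gives
\[
\|F(\sqrt t\phi)-F(\sqrt{t'}\phi)\|_\sg\leq80(t-t')\sqrt{n\kappa_t}.
\]
Sum over a partition of $[0,\beta]$ and let its mesh tend to zero. Since $F(0)$ is constant, we obtain $\|F(\sqrt\beta\phi)\|_\sg\leq80\gamma\sqrt n$.
\end{proof}

\subsection{Proofs of proposition \ref{prop:uniform} and lemma \ref{lem:lipschitz}}

\begin{proof}[Proof of proposition \ref{prop:uniform}]
Write $\Rh(\phi;x)$ for the empirical risk on a sample $x$.

\emph{Step 1: chaining for two fixed samples.} Fix samples $x,x'$ and let $\sigma=(\sigma_j)_{j\in V}$ be independent uniform signs. Define $x^\sigma_j=x_j$ if $\sigma_j=1$, and $x_j^\sigma=x_j'$ otherwise. The process
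\[
Y_\phi=\Rh(\phi;x^\sigma)-\Rh(\phi;x^{-\sigma})
\]
is centred. Put $\|g\|_*^2=\|g\|_x^2+\|g\|_{x'}^2$. Since $2/p\leq1$, we have $\|g\|_{x^\sigma}\leq\|g\|_*$ for every $\sigma$. The components of $x^\sigma$ are independent, so proposition \ref{prop:conc} gives
\begin{equation}\label{eq:links}
\|Y_\phi\|_\sg\leq\frac{160\gamma}{\sqrt n},\qquad\|Y_\phi-Y_{\phi'}\|_\sg\leq\frac{92\gamma}{\eta\sqrt n}\|\phi-\phi'\|_*.
\end{equation}
We also have the deterministic bounds
\begin{equation}\label{eq:determ}
|Y_\phi|\leq4\beta\leq4\gamma,\qquad|Y_\phi-Y_{\phi'}|\leq12\beta\|\phi-\phi'\|_*\leq\frac{12\gamma}\eta\|\phi-\phi'\|_*.
\end{equation}
The first holds because each loss lies between $\log(1+ke^{-2\beta})$ and $\log(1+ke^{2\beta})$. The second follows from lemma \ref{lem:increment}.

For $l\geq0$, let $H_l=\log\N_x(2^{-l}\eta)+\log\N_{x'}(2^{-l}\eta)$. Monotonicity of covering numbers gives
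\[
\sum_{l\geq0}2^{-l}\sqrt{n\wedge H_l}\leq2\{J(x)+J(x')\}.
\]
Intersect the balls of the two covers and choose one member of $\Phi$ from each non-empty intersection. This defines a map $\phi\mapsto\phi_l$ which takes at most $e^{H_l}$ values and satisfies $\|\phi-\phi_l\|_*\leq3\cdot2^{-l}\eta$.

Set $Y_{\phi_{-1}}=0$. At level $l$ there are at most $e^{2H_l}$ links $Y_{\phi_l}-Y_{\phi_{l-1}}$. Let $\delta'\in(0,1)$. By \eqref{eq:tail}, \eqref{eq:links} and a union bound, with probability at least $1-\delta'$ every link at every level satisfies
\[
|Y_{\phi_l}-Y_{\phi_{l-1}}|\leq\frac{c\gamma}{\sqrt n}\,2^{-l}\sqrt{2H_l+l+\log(4/\delta')}.
\]
Let $L$ be the first level with $H_L>n$, and sum the links with $l<L$. By \eqref{eq:determ}, the remainder satisfies
\[
|Y_\phi-Y_{\phi_{L-1}}|\leq c\gamma2^{-L}=\frac{c\gamma}{\sqrt n}\,2^{-L}\sqrt{n\wedge H_L}.
\]
If there is no such level, \eqref{eq:determ} shows that the whole chain converges to $Y_\phi$. In either case, for an absolute constant $c_2$,
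\begin{equation}\label{eq:fixed}
\PP_\sigma\left(\sup_\phi|Y_\phi|>\frac{c_2\gamma}{\sqrt n}\left\{J(x)+J(x')+\sqrt{\log(4/\delta')}\right\}\right)\leq\delta'.
\end{equation}

\emph{Step 2: two random samples.} Exchanging any set of coordinates between $x$ and $x'$ leaves the law of $\sup_\phi|Y_\phi|$ unchanged. Hence \eqref{eq:fixed} remains true when $J(x)+J(x')$ is replaced by
\[
J_*(x,x')\coloneqq\min_{\omega\in\{-1,1\}^V}\{J(x^\omega)+J(x^{-\omega})\},
\]
which is invariant under such exchanges. Let $X'$ be an independent copy of $X$. Then $(X^\sigma,X^{-\sigma})$ has the same law as $(X,X')$. Integrating over the two samples, and then using $J_*(X,X')\leq J(X)+J(X')$, gives
\begin{equation}\label{eq:ghost}
\PP\left(\sup_\phi|\Rh(\phi;X)-\Rh(\phi;X')|>\frac{c_2\gamma}{\sqrt n}\left\{J(X)+J(X')+\sqrt{\log(4/\delta')}\right\}\right)\leq\delta'.
\end{equation}

\emph{Step 3: removing the second sample.} Take $\delta'=\delta^2/8$, and choose $J_0$ such that
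\[
\PP(J(X)<J_0)\leq\delta/2\leq\PP(J(X)\leq J_0).
\]
Let $G$ be the set of samples $x$ for which $J(x)\geq J_0$ and, for some $\phi\in\Phi$,
\[
|\Rh(\phi;x)-R_k(\phi)|>\frac\gamma{\sqrt n}\left\{2c_2J(x)+c_2\sqrt{\log(4/\delta')}+80\sqrt{2\log(8/\delta)}\right\}.
\]
Fix $x\in G$ and such a $\phi$. By proposition \ref{prop:conc} and \eqref{eq:tail}, with probability at least $\delta/2-\delta/4$ we have both
\[
J(X')\leq J_0\leq J(x)\qquad\text{and}\qquad|\Rh(\phi;X')-R_k(\phi)|\leq80\gamma\sqrt{2\log(8/\delta)/n}.
\]
When these hold, $(x,X')$ belongs to the event in \eqref{eq:ghost}. Fubini's theorem gives $\PP(X\in G)\,\delta/4\leq\delta^2/8$, so $\PP(X\in G)\leq\delta/2$. Adding $\PP(J(X)<J_0)\leq\delta/2$ completes the proof.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:lipschitz}]
By (C), $\|\phi_\theta-\phi_{\theta'}\|_X\leq C_\Phi\|\mathrm{id}\|_X\|\theta-\theta'\|$. The volumetric covering bound for a Euclidean ball gives $\log\N_X(\eta\epsilon)\leq d_\Theta\log(1+2A/\epsilon)$, and $\N_X(\eta\epsilon)=1$ for $\epsilon\geq A$. We may therefore assume $A>0$. For $0<\epsilon\leq b$ we have $1+2A/\epsilon\leq(b/\epsilon)(1+2A/b)$, so by Cauchy--Schwarz
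\[
\int_0^b\sqrt{\log(1+2A/\epsilon)}\,\dd\epsilon\leq b\sqrt{1+\log(1+2A/b)}.
\]
Take $b=A$ and $b=1$.
\end{proof}

\subsection{Proof of proposition \ref{prop:minimax}}

The construction makes the risk sensitive to the probability of a rare hub, and that probability is hard to estimate. Put
\[
m=k+1,\qquad K=e^{\beta/4}\geq e^{1/4},\qquad h=m\log\left(1+\frac{K-1}m\right),
\]
so that $\kappa=m\wedge K$. For $L\geq1$ and $B\sim\mathrm{Bin}(m,y)$, define
\[
g_L(y)=\E\log\{1+(L-1)B/m\}-y\log L,\qquad f(y)=(1-y)g_K(y)+yg_{K^2}(y).
\]

\begin{lem}\label{lem:slope}
We have $h\geq\gamma\sqrt\kappa/80$, and $f'(y)\geq h/40$ for $0\leq y\leq1/(200\kappa)$.
\end{lem}

\begin{proof}
The function $x\mapsto x\log\{1+(K-1)/x\}$ is increasing, and $K-1\geq K/5$. Hence, by concavity of $\log$ and \eqref{eq:gamma},
\[
h\geq\kappa\log\left(1+\frac K{5\kappa}\right)\geq\frac\kappa5\log\left(1+\frac K\kappa\right)\geq\frac\kappa{10}\left(1+\log\frac K\kappa\right)\geq\frac{\gamma\sqrt\kappa}{80}.
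\]
Since $m\geq2$ and $x^{-1}\log\cosh x$ is increasing for $x>0$, we also have
\[
h\geq2\log\frac{K+1}2=\log K+2\log\cosh\left(\tfrac12\log K\right)\geq\{1+8\log\cosh(1/8)\}\log K\geq\frac{20}{19}\log K.
\]

Differentiating the binomial expectation gives, with $B'\sim\mathrm{Bin}(m-1,y)$,
\[
g_L'(y)+\log L=m\,\E\log\left(1+\frac{L-1}{m+(L-1)B'}\right)\geq0.
\]
For $L=K$, this quantity is at most $h$. It is at least $h\PP(B'=0)\geq(1-my)h$. As the integrand is convex and decreasing in $B'$, it is also at least
\[
m\log\left(1+\frac{K-1}{m(1+Ky)}\right)\geq\frac h{1+Ky}\geq(1-Ky)h.
\]
Thus $(1/20-\kappa y)h\leq g_K'(y)\leq h$, and in particular $g_K(y)\leq yh$. Moreover, $g_{K^2}\geq0$ by concavity of $\log$, and $g_{K^2}'\geq-2\log K\geq-2h$. Consequently
\[
f'=g_K'-yg_K'-g_K+g_{K^2}+yg_{K^2}'\geq(1/20-\kappa y-4y)h\geq(1/20-5\kappa y)h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:minimax}]
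Put
\[
Q=q+\log(1/\delta),\qquad y_0=\frac1{400\kappa},\qquad\alpha=\frac12\sqrt{\frac{\kappa Q}n}\leq\frac12.
\]
Let $\Z=\{0,\pm1,\ldots,\pm q\}\times\{1,\ldots,N\}$ and $d=N+1$, with $N$ to be chosen. The class $\Phi$ consists of the maps, indexed by $\theta\in\{-1,1\}^q$,
\[
\phi_\theta(l,i)=\begin{cases}\be_0&\text{if }l\neq0\text{ and }\operatorname{sign}(l)=\theta_{|l|},\\(\be_0+\sqrt3\,\be_i)/2&\text{otherwise.}\end{cases}
\]
For $\omega\in\{-1,1\}^q$, let $\pi_\omega$ have independent coordinates. The first coordinate equals $\pm l$ with probability $y_0(1\pm\alpha\omega_l)/q$ for $1\leq l\leq q$, and equals $0$ with probability $1-2y_0$. The second is uniform. Take $M(z,\cdot)=\pi_\omega$. The data are then $2n$ i.i.d.\ draws from $\pi_\omega$, and by \eqref{eq:null} it is enough to consider estimation of $\CE_m$.

\emph{Separation.} Call $z$ a hub if $\phi_\theta(z)=\be_0$. Under $\pi_\omega$, the hubs have probability
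\[
y=y_0(1+\alpha\langle\omega,\theta\rangle/q)\leq2y_0.
\]
With probability at least $1-m/N$, no $\xi_j$ shares its second coordinate with $Z$. On this event, a query which is not a hub has score $\beta/2$ with hubs and $\beta/4$ with other points. A query which is a hub has scores $\beta$ and $\beta/2$ respectively. If these scores were always in force, $\CE_m(\phi_\theta)$ would equal $f(y)$. For either set of scores, $\log(m^{-1}\sum_je^{s_j})-m^{-1}\sum_js_j$ lies in $[0,2\beta]$. Therefore
\[
|\CE_m(\phi_\theta)-f(y)|\leq2\beta m/N.
\]

Suppose $\omega$ and $\omega'$ differ in at least $q/4$ coordinates. At $\theta=\omega$, their hub probabilities differ by at least $y_0\alpha/2$. By lemma \ref{lem:slope}, the corresponding values of $\CE_m(\phi_\theta)$ differ by at least $hy_0\alpha/80-4\beta m/N$. Choose $N$ large enough that this is at least $2\rho$, where
\[
\rho\coloneqq\frac{hy_0\alpha}{200}\geq c\gamma\sqrt{\frac Qn}.
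\]
An estimator whose maximum error is less than $\rho$ therefore identifies $\omega$ within any set of sign vectors with pairwise Hamming distances at least $q/4$.

\emph{Testing.} For any $\omega,\omega'$, the Kullback--Leibler divergence between the laws of the data is at most
\[
2n\cdot2y_0\alpha\log\frac{1+\alpha}{1-\alpha}\leq10ny_0\alpha^2=\frac Q{160}.
\]
We use two standard bounds \citep[Ch.~2]{tsybakov}. If the pairwise divergences are at most $D$, then any test between two hypotheses has maximum error probability at least $e^{-D}/4$. By Fano's inequality, any test between $L$ hypotheses has maximum error probability at least $1-(D+\log2)/\log L$.

If $q\leq16\log(1/\delta)$, use two opposite sign vectors. As $\delta\leq1/8$, we have $Q/160\leq\frac13\log(1/\delta)\leq\log\{1/(4\delta)\}$, so the error probability is at least $\delta$.

Otherwise $q\geq33$ and $Q\leq2q$. By Hoeffding's inequality, a Hamming ball of radius $q/4$ contains at most a fraction $e^{-q/8}$ of the cube. Greedy selection thus yields at least $e^{q/8}$ sign vectors with the required separation. The error probability is then at least $1-(q/80+\log2)/(q/8)\geq1/2\geq\delta$.
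\end{proof}

\end{document}
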